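\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sd}{\mathsf{d}}

\title{Relatively Smart by Imitation: \\ A Short Proof for Consistent Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

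\begin{document}
\maketitle

\begin{abstract}
A learner is relatively smart if, on each marginal, it keeps up with all error guarantees that unlabeled data can soundly certify. Dughmi and Pour \cite{DP26b} proved that every proper consistent learner, and ERM in particular, is relatively $(128,\lceil 256(m+1)^2/\eta\rceil)$-smart. Their argument bounds empirical packing numbers at every scale, applies double sampling, and integrates the resulting tail bound.

We give a one-page proof that needs none of these steps, and that improves the guarantee to $(3,\lceil (m+1)^2/\eta\rceil)$. The idea is to let the certified learner imitate the output of ERM, under a mixture of the true and the empirical marginal. Reweighting the mixture brings the factor $3$ arbitrarily close to $2$, and no factor below $2$ holds for all proper consistent learners.

Separately, we shorten the proof of the oracle lower bound in the same paper, and extend it to every $o(m^2)$ blow-up in labeled samples.
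\end{abstract}

\section{Introduction}

How many labels are needed to learn a hypothesis class depends on the marginal distribution of the data. A \emph{distribution-fixed} learner \cite{BI91} is designed with that marginal in hand, and in general no single supervised learner can match all such learners at once \cite{DSS13}. Dughmi and Pour \cite{DP26a} proposed a benchmark that can be matched. It counts the guarantee of a distribution-fixed learner only if a \emph{certifier} can vouch for it from unlabeled data, without understating the learner's expected error on any marginal. A learner that competes with this benchmark is called \emph{relatively smart}.

They proved that the One-Inclusion Graph learner is relatively smart once the sample size is squared, and asked about Empirical Risk Minimization (ERM) \cite[Open Question~3.3]{DP26a}. The main theorem of their sequel \cite[Theorem~3.1]{DP26b} answers this for all proper consistent learners. Its proof, the only one we know of, has four stages:
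\begin{enumerate}
\item The certified guarantee is transferred to the uniform distribution on a large sample.
\item A minimax lower bound turns that guarantee into bounds on packing numbers.
\item Packings are turned into covers, and these into a tail bound, by means of a ghost sample, a random split, and binomial and hypergeometric Chernoff bounds.
\item The tail bound is integrated over all error scales.
\end{enumerate}
The last three stages serve to approximate all hypotheses in the class simultaneously. Yet the theorem concerns just one hypothesis, the one that the learner returns.

\begin{question}
Can the error of a consistent learner be compared with a certified error directly, without covering the hypothesis class?
\end{question}

\subsection{Results and Techniques}

\paragraph{A direct proof that ERM is relatively smart.}
Theorem~\ref{thm:main} answers the question positively. Let $g$ be the output of a proper consistent learner on a sample $S$. As a member of the class, $g$ is itself a legitimate \emph{target} for the certified learner. We run that learner once, on $m$ points labeled by $g$, some fresh and some copied from $S$. Soundness makes its output $f$ close to $g$ both on $S$ and on fresh data. Since $f$ was built from only $m$ labels, it generalizes. One triangle inequality then bounds the error of $g$.

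Of the four stages above we keep only the birthday estimate behind the first. The other three give way to a single use of Jensen's inequality. Section~\ref{sec:proof} contains the entire proof, which invokes no result from learning theory and no tail bound. Section~\ref{sec:constant} identifies $2$ as the infimum of the possible multiplicative constants.

\paragraph{A shorter proof of the tractability barrier.}
There are two further theorems in \cite{DP26b}. The semi-supervised upper bound already has a short proof, and we do not revisit it. The oracle lower bound \cite[Theorem~5.2]{DP26b} rests on uniformity testing and on Kleitman's diameter theorem. In Section~\ref{sec:oracle}, which is independent of Section~\ref{sec:erm}, we replace these by a check for a repeated point and by Hoeffding's inequality.

\subsection{Related Work}

\paragraph{Certification and the birthday paradox.}
The fact that $m$ draws cannot tell a marginal from a random empirical version of it on $\gg m^2$ points drives the positive results of \cite{DP26a,DP26b}. Gollakota, Klivans and Kothari \cite{GKK23} used it earlier for lower bounds in testable learning. Lemma~\ref{lem:imitates} is this observation, applied to a mixture and to a target that depends on the sample.

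\paragraph{Covers and compression.}
That a learner has at most $2^m$ outputs on $m$ given points is used in \cite{BI91} and in the packing lemma of \cite{DP26b}. Hopkins, Kane, Lovett and Mahajan \cite{HKLM24} observed that these outputs are likely to approximate any \emph{one} hypothesis, and that such a ``non-uniform cover'' can often replace a true cover. This is the closest antecedent of our approach. Lemma~\ref{lem:generalizes} is an in-expectation form of the sample compression bound \cite{LW86,GHS05}, proved by the usual exponential-moment method for a finite class (see, e.g., \cite{Mas00}).

\paragraph{Generalization through a surrogate.}
Bounding the error of a predictor through a nearby, simpler one is an established technique \cite{Kaa05,NDR20,HJTW21}. What we add is the choice of surrogate, and of a marginal under which one application of soundness controls both of the distances that this technique requires.

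\section{Preliminaries}

{\bf Notation.} Fix a domain $\X$ and a class $\cH\subseteq\{0,1\}^{\X}$. For a sequence $S$ of points, $\D_S$ is its empirical distribution and $S_h$ is the same sequence labeled by $h$. The disagreement of two predictors under a marginal $\D$ is $\sd_\D(f,g)=\Pr_{x\sim\D}[f(x)\neq g(x)]$, and we abbreviate $\sd_{\D_S}$ to $\sd_S$. Disagreement obeys the triangle inequality and is linear in the marginal.

A learner $\A$ maps labeled samples to predictors, possibly using random coins. Its error rate is
\[
\epsilon_\A(\D,m)=\sup_{h\in\cH}\ \E_{S\sim\D^m}\big[\sd_\D(\A(S_h),h)\big],
\]
where the expectation includes the coins. It is \emph{proper} and \emph{consistent} if, for every $h\in\cH$ and every $S$, the output $\A(S_h)$ lies in $\cH$ and agrees with $h$ on $S$. As in \cite{DP26b}, the usual measurability assumptions are in force on uncountable domains.

\subsection{Relatively Smart Learning}
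The following notions are those of \cite{DP26a}, in the distribution-free setting.

\begin{definition}[Certification]
A function $\cC:\X^*\to[0,1]$ is a \emph{sound certifier} for $\A$ if $\epsilon_\A(\Q,m)\le\E_{T\sim\Q^m}[\cC(T)]$ for all marginals $\Q$ and all $m$. A $[0,1]$-valued rate $\epsilon(\cdot,\cdot)$ is \emph{certifiable} if each marginal $\D$ admits a learner $\A$ and a sound certifier $\cC$ for it with $\E_{T\sim\D^m}[\cC(T)]\le\epsilon(\D,m)$ for all $m$.
\end{definition}

\begin{definition}[Relative smartness]\label{def:smart}
A learner $\B$ is \emph{relatively $(\alpha,\sigma)$-smart} if
\[
\epsilon_\B(\D,\sigma(m,\eta))\le\alpha\,\epsilon(\D,m)+\eta
\]
holds for all certifiable rates $\epsilon$, marginals $\D$, sample sizes $m$, and $\eta\in(0,1)$.
\end{definition}

\section{Consistent Learners are Relatively Smart}\label{sec:erm}

\begin{theorem}\label{thm:main}
Let $\B$ be a proper consistent learner for any class on any domain. For every certifiable rate $\epsilon$, every marginal $\D$, every $m$, and every $n\ge1$,
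\[
\epsilon_\B(\D,n)\le 3\,\epsilon(\D,m)+\frac{(m+1)^2}{n}.
\]
In particular, $\B$ is relatively $\big(3,\lceil (m+1)^2/\eta\rceil\big)$-smart.
\end{theorem}

The choice $n=\lceil256(m+1)^2/\eta\rceil$ recovers Theorem~3.1 of \cite{DP26b}.

Before the formal proof we explain where the mixture comes from. Let $h$ be the target, $S$ the sample, and $g$ the output of $\B$. Suppose that $f$ is a predictor whose true error is at most about twice its error on $S$. Since $g$ and $h$ coincide on $S$,
\[
\sd_\D(g,h)\ \le\ \sd_\D(f,g)+\sd_\D(f,h)\ \lesssim\ \sd_\D(f,g)+2\,\sd_S(f,g).
\]
The right side is three times the distance from $f$ to $g$ under $\frac13\D+\frac23\D_S$. So we should obtain $f$ by learning $g$ under this mixture, from few labels. The certified learner can do this, because its certifier cannot tell the mixture from $\D$.

\subsection{Formal Proof of Theorem~\ref{thm:main}}\label{sec:proof}

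Let $\A$ and $\cC$ witness the rate $\epsilon$ at $\D$, and fix a target $h\in\cH$. Consider the following experiment.
\begin{enumerate}
\item Draw $S=(x_1,\dots,x_n)\sim\D^n$. Set $g=\B(S_h)$ and $\Q=\frac13\D+\frac23\D_S$.
\item Independently, draw i.i.d.\ indices $I=(i_1,\dots,i_m)$, each equal to $0$ with probability $\frac13$ and otherwise uniform in $\{1,\dots,n\}$. Form $T=(t_1,\dots,t_m)$, where $t_j$ is a fresh draw from $\D$ if $i_j=0$, and is a copy of $x_{i_j}$ otherwise.
\item Set $f=\A(T_g)$, using independent coins for $\A$.
\end{enumerate}

The first lemma says that $f$ imitates $g$ well.

\begin{lemma}\label{lem:imitates}
$\displaystyle \E[\sd_\Q(f,g)]\le\epsilon(\D,m)+\frac{m(m-1)}{3n}$.
\end{lemma}

\begin{proof}
Given $S$ and $g$, the sequence $T$ has law $\Q^m$, and $g$ is a fixed member of $\cH$. Applying soundness at $\Q$ and averaging gives $\E[\sd_\Q(f,g)]\le\E[\cC(T)]$.

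Now condition on $I$ alone. If no nonzero index repeats, then $T$ has law $\D^m$, so $\cC(T)$ has mean at most $\epsilon(\D,m)$. Some nonzero index repeats with probability at most $\binom m2(\frac23)^2\frac1n\le\frac{m(m-1)}{3n}$, and in that case we use $\cC(T)\le1$.
\end{proof}

The second says that $f$ generalizes. For a predictor $\phi$, put $\Delta(\phi)=\sd_\D(\phi,h)-2\,\sd_S(\phi,h)$.

\begin{lemma}\label{lem:generalizes}
$\displaystyle \E[\Delta(f)]\le\frac{3m}{n}$.
\end{lemma}

\begin{proof}
Condition throughout on $I$, $T$, and the coins of $\A$. Then $f$ belongs to a fixed set $\F$ of at most $2^m$ predictors, one for each labeling of $T$. At most $m$ entries of $S$ were copied into $T$, and the other entries are still i.i.d.\ from $\D$.

Fix $\phi\in\F$ and let $p=\sd_\D(\phi,h)$. We have
\[
e^{n\Delta(\phi)/2}=\prod_{i=1}^n \exp\Big(\frac p2-\mathbf 1[\phi(x_i)\ne h(x_i)]\Big).
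\]
The factors of the uncopied entries are independent, each with mean $e^{p/2}\big(1-(1-\frac1e)p\big)\le e^{p/2}(1-\frac p2)\le1$. Each remaining factor is at most $e^{1/2}$. So the product has mean at most $e^{m/2}$, and Jensen's inequality gives
\[
e^{n\E[\Delta(f)]/2}\le\E\big[e^{n\Delta(f)/2}\big]\le\sum_{\phi\in\F}\E\big[e^{n\Delta(\phi)/2}\big]\le2^me^{m/2}\le e^{3m/2}.
\]
Take logarithms and average over the conditioning.
\end{proof}

By consistency $\sd_S(f,h)=\sd_S(f,g)$, and therefore
\begin{equation}\label{eq:triangle}
\sd_\D(g,h)\le\sd_\D(f,g)+\sd_\D(f,h)=3\,\sd_\Q(f,g)+\Delta(f).
\end{equation}
Taking expectations and using the two lemmas,
\[
\E[\sd_\D(g,h)]\le3\,\epsilon(\D,m)+\frac{m(m-1)+3m}{n}\le3\,\epsilon(\D,m)+\frac{(m+1)^2}{n}.
\]
Since $h\in\cH$ was arbitrary, the theorem follows.\hfill\qed

\subsection{The Best Multiplicative Constant}\label{sec:constant}

The weights $\frac13$ and $\frac23$ were chosen for convenience. Making them nearly equal gives an essentially optimal constant.

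\begin{proposition}
For every $\lambda\in(0,1]$, every proper consistent learner is relatively $\big(2+\lambda,\lceil (m+1)^2/(\lambda\eta)\rceil\big)$-smart. On the other hand, some class has a proper consistent learner that is not relatively $(\alpha,\sigma)$-smart for any $\alpha<2$ and any $\sigma$.
\end{proposition}

\begin{proof}
Let $c=1+\lambda$. Repeat the proof above with $\Q=(\D+c\D_S)/(1+c)$, with $\Pr[i_j=0]=1/(1+c)$, and with $\Delta(\phi)=\sd_\D(\phi,h)-c\,\sd_S(\phi,h)$. The probability of copying is still at most $\frac23$, so Lemma~\ref{lem:imitates} stands. In Lemma~\ref{lem:generalizes}, expand $e^{\lambda n\Delta(\phi)/c}$ instead. An uncopied factor has mean $e^{\lambda p/c}(1-(1-e^{-\lambda})p)\le1$, because $1-e^{-\lambda}\ge\lambda/c$. A copied factor is at most $e^{\lambda/c}\le e^{1/2}$. Hence $\E[\Delta(f)]\le 3mc/(2\lambda n)\le3m/(\lambda n)$. Inequality~\eqref{eq:triangle} holds with $2+\lambda$ in place of $3$, and yields $\epsilon_\B(\D,n)\le(2+\lambda)\epsilon(\D,m)+(m+1)^2/(\lambda n)$.

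For the second claim take $\cH=\{0,1\}^{\NN}$. The learner that predicts its first training label everywhere has expected error $2p(1-p)\le\frac12$, where $p$ is the probability of the label $1$. So the rate $\frac12$ is certifiable for all marginals and all $m\ge1$. Let $\B$ memorize its sample and predict $1$ elsewhere. For the all-zero target and the uniform marginal on $N$ points, its error with $n$ samples is at least $1-n/N$. Choose $\eta<1-\alpha/2$ and $n=\sigma(1,\eta)$, and let $N$ grow.
\end{proof}

\section{An Impossibility Result for Oracle Learners}\label{sec:oracle}

We use the model of \cite[Section~5]{DP26b}. An \emph{agnostic ERM oracle} for $\cH$ answers a finite labeled multiset with a member of $\cH$ that makes the fewest mistakes on it. An \emph{oracle learner} receives a labeled sample and a test point, sees $\cH$ only through such an oracle, and must succeed however the oracle breaks ties. It is \emph{efficient} if its number of calls is bounded by a fixed polynomial in the number of labels. We also give it the marginal, so that it can generate any amount of unlabeled data. Definition~\ref{def:smart} then applies with $\sigma$ counting labels only.

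\begin{theorem}\label{thm:oracle}
Let $\alpha>0$ and suppose that $\sigma(m,\frac14)=o(m^2)$. No efficient oracle learner is relatively $(\alpha,\sigma)$-smart for all hypothesis classes on $\NN$.
\end{theorem}

This contains Theorem~5.2 of \cite{DP26b}, which treats blow-ups of order $m^{2-\beta}$ with $\beta>0$. The plan is theirs: add one random hypothesis to a class of nearly constant ones, certify a small error, and show that the oracle almost never has to reveal the added hypothesis. What changes is how the two lemmas are proved.

\subsection{Formal Proof of Theorem~\ref{thm:oracle}}

We may assume $\alpha\ge1$. Let $\delta=1/(180\alpha)$, take $m$ large, and set $k=\lfloor\delta^2m^2/2\rfloor$ and $N=\lceil m^2/\delta\rceil$. Write labels as $\pm1$. All hypotheses in this section equal $+1$ outside $[N]=\{1,\dots,N\}$. Let $h_+$ and $h_-$ be the two that are constant on $[N]$, and let $\cL$ consist of those that differ from $h_+$ or from $h_-$ on at most $2k$ points. For a hypothesis $g$ let $\cH_g=\cL\cup\{g\}$. Let $\cU$ be uniform on $[N]$.

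\begin{lemma}\label{lem:certify}
For every $g$, the rate that equals $18\delta$ at $(\cU,m)$ and $1$ elsewhere is certifiable for $\cH_g$.
\end{lemma}

\begin{proof}
Let $\A$ minimize empirical error over $\{g,h_+,h_-\}$. Let $\cC(T)=17\delta$ if $T$ has length $m$ and no repeated point, and $\cC(T)=1$ otherwise. Under $\cU^m$ its mean is at most $17\delta+m^2/N\le18\delta$. It remains to check soundness at sample size $m$.

Fix a marginal $\Q$ and a target in $\cH_g$, and let $q\le\frac12$ be the least true error among the three candidates. Each empirical error has standard deviation at most $1/(2\sqrt m)$, so $\A$ has expected error at most $q+3/(2\sqrt m)\le q+\delta$. If $T\sim\Q^m$ has a repeat with probability at least $\frac34$, then $\E[\cC(T)]\ge\frac34\ge q+\delta$. Otherwise it suffices to show $q\le16\delta$, and we may assume $q>0$.

The target then lies in $\cL$, so some set $R$ of $r=2k$ points has mass at least $q$. For $1\le j\le r$, the probability that $j$ i.i.d.\ draws from a distribution on $R$ are distinct is largest for the uniform distribution (Maclaurin's inequality \cite{HLP52}). It is thus at most $\prod_{i<j}(1-i/r)\le e^{-(j-1)^2/(2r)}$. Summing over $j\ge0$, an i.i.d.\ sequence from $\Q$ needs in expectation at most $2+\sqrt{\pi r/2}\le4\sqrt r\le4\delta m$ visits to $R$ to repeat a point of $R$. The gaps between visits have mean at most $1/q$ and are independent of the points visited. So the first repeat occurs at expected time at most $4\delta m/q$. That time exceeds $m$ with probability at least $\frac14$, which gives $q\le16\delta$.
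\end{proof}

Say that $g$ \emph{wins} a query if it makes strictly fewer mistakes on it than every member of $\cL$. The next proof treats the largest coefficients of a random signed sum separately, a device familiar from \cite{MS90}. It uses Hoeffding's inequality \cite{Hoe63}: for independent uniform signs $\xi_i$ and $t>0$, we have $\Pr[\sum a_i\xi_i\ge t]\le\exp(-t^2/(2\sum a_i^2))$.

\begin{lemma}\label{lem:query}
Fix $g$ on at most $k$ points of $[N]$, and choose it uniformly at random on the set $V$ of remaining points. Then $g$ wins any fixed query with probability at most $e^{-k^2/(2N)}$.
\end{lemma}

\begin{proof}
Let $w(x)$ be the sum of the labels that the query attaches to $x$. Making fewer mistakes is the same as having a larger inner product with $w$. Let $W$ consist of $k$ points of $V$ with the largest $|w|$, and let $\theta=\min_{x\in W}|w(x)|$. Define $h$ to equal $g$ outside $V$, to satisfy $wh=|w|$ on $W$, and to be a constant on $V\setminus W$ for which $\sum_{V\setminus W}wh\ge0$. Then $h$ is a fixed member of $\cL$. If $g$ wins, then it beats $h$, and so
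\[
\sum_{V\setminus W}wg\ >\ \sum_{W}|w|\,(1-hg)\ \ge\ \theta k-\theta\sum_W hg .
\]
This is impossible if $\theta=0$. Otherwise it says that $\sum_{V\setminus W}(w/\theta)\,g+\sum_W hg>k$. The left side is a sum of at most $N$ independent uniform signs with coefficients in $[-1,1]$, so Hoeffding's inequality gives the claim.
\end{proof}

Fix an agnostic ERM oracle $\cO$ for $\cL$. Define an oracle for $\cH_g$ that returns $g$ on the queries it wins and follows $\cO$ on all others. Choose $g$ uniformly at random, use it as the target, and run an efficient oracle learner on $\cU$ with $\sigma(m,\frac14)\le k$ labels.

Condition on the labeled sample, the test point, and the learner's coins. Against $\cO$, the learner would make a fixed list of $m^{O(1)}$ queries and a fixed prediction. That prediction is wrong with probability $\frac12$ if the test point is outside the sample. The actual run is identical unless $g$ wins a query on the list. By Lemma~\ref{lem:query}, the error averaged over $g$ is at least
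\[
\frac12\Big(1-\frac kN\Big)-m^{O(1)}e^{-k^2/(2N)}>0.4
\]
for large $m$, since $k/N\le\delta^3$ and $k^2/N=\Omega(m^2)$. Some $g$ therefore forces error above $0.4$. By Lemma~\ref{lem:certify}, relative smartness for $\cH_g$ would bound this error by $18\alpha\delta+\frac14=0.35$, a contradiction.\hfill\qed

\section{AI Disclosure}
The proofs and text of this note were produced by an AI model, Claude, working from \cite{DP26b} and the literature credited above. They have not been refereed.

\begin{thebibliography}{HKLM24}

\bibitem[BI91]{BI91} G.~M. Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science} 86, 1991.

\bibitem[DP26a]{DP26a} S.~Dughmi and A.~F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.

\bibitem[DP26b]{DP26b} S.~Dughmi and A.~F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

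\bibitem[DSS13]{DSS13} M.~Darnst\"adt, H.~U. Simon, and B.~Sz\"or\'enyi. Unlabeled data does provably help. \emph{STACS}, 2013.

\bibitem[GHS05]{GHS05} T.~Graepel, R.~Herbrich, and J.~Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. \emph{Machine Learning} 59, 2005.

\bibitem[GKK23]{GKK23} A.~Gollakota, A.~R. Klivans, and P.~K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023. arXiv:2211.13312.

\bibitem[HJTW21]{HJTW21} D.~Hsu, Z.~Ji, M.~Telgarsky, and L.~Wang. Generalization bounds via distillation. \emph{ICLR}, 2021. arXiv:2104.05641.

\bibitem[HKLM24]{HKLM24} M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. \emph{TheoretiCS}, 2024. arXiv:2111.04746.

\bibitem[HLP52]{HLP52} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}, 2nd edition. Cambridge University Press, 1952.

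\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.

\bibitem[K\"a\"a05]{Kaa05} M.~K\"a\"ari\"ainen. Generalization error bounds using unlabeled data. \emph{COLT}, 2005.

\bibitem[LW86]{LW86} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Mas00]{Mas00} P.~Massart. Some applications of concentration inequalities to statistics. \emph{Annales de la Facult\'e des Sciences de Toulouse} 9, 2000.

\bibitem[MS90]{MS90} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society} 109, 1990.

\bibitem[NDR20]{NDR20} J.~Negrea, G.~K. Dziugaite, and D.~M. Roy. In defense of uniform convergence: Generalization via derandomization with an application to interpolating predictors. \emph{ICML}, 2020.

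\end{thebibliography}

\end{document}
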